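# Sharp Limits of a Sufficient Condition for PID Stabilization under Sector-Bounded Friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter determines how far Yao's endpoint-balanced PID boundary $\Pi$ can be lowered when the velocity dependence of a scalar second-order plant is only sector bounded, which is all that its proof uses. Under a derivative bound in the velocity, the linear Routh–Hurwitz boundary is now known to be exact. Under a sector bound, we show that the exact boundary $P$ is within an absolute, though not computed, constant factor of $\Pi$ for all parameters. When the sector widens with the integral gain and the least damping fixed, $P/\Pi\to1$. When the sector is narrow relative to the derivative gain, $P/\Pi$ approaches an explicit function of one parameter, uniformly in the integral gain. In particular, $P/\Pi\to2/\pi$ when the derivative gain alone tends to infinity. All lower bounds come from plants that are linear in position and have one smooth, odd, time-invariant friction curve. The matching narrow-sector upper bound allows unbounded nonlinear stiffness and goes beyond the Popov criterion.

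## I. Introduction

When a Lyapunov certificate asks for more gain than every linear model needs, is the excess caused by the certificate or by the plant? For PID control of scalar second-order systems, the question can be put quantitatively. Let $L_1$ and $L_2$ bound the dependence of the unknown force on position and velocity, and write $p=k_p-L_1$, $q=k_d-L_2$, $k=k_i$, $L=L_2$. Linear plants require $p>k/q$. Zhao and Guo [2] and Zhang and Guo [3] gave sufficient conditions for nonlinear plants, and Yao [1] improved both to $p>\Pi(q)$.

For the derivative-bounded class of [1], the gap has since been closed. Zhao, Zhu, and Guo [4, Theorem 2.3] proved that $p>k/q$ suffices, using the monotonicity of the total damping force in the velocity. Zhao [5] found exact regions for multivariable classes, also under derivative bounds. The proof in [1], however, needs only that the ratio of damping force to velocity lie in $[q,q+2L]$. It therefore also covers friction curves with steep falling parts, which those results exclude.

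For such curves, the question belongs to Aizerman's problem. Pliss [6] showed that the linear test can fail in third order, and Leonov [7] studied the necessity of the frequency condition in the critical case of two imaginary roots. Pyatnitskii [9] showed that the Popov criterion is not necessary in general. Variational criteria for third-order systems, such as [8], let the nonlinearity vary with time. A fixed friction curve has less freedom, since it must exert the same force at a given speed whether the mass is accelerating or decelerating. Hunting of PID loops under static friction is also classical [10]. To our knowledge, none of these works locates the gain boundary for time-invariant sector-bounded friction away from the critical case.

This letter makes three contributions.

1. As $L/q\to0$, we find the exact boundary $P$ up to a factor $1+o(1)$, uniformly in $k$.
2. For fixed $k,q$ and $L\to\infty$, we construct periodic orbits which show that $P=(1-O(L^{-1/8}))\Pi$.
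3. For all positive $k,q,L$, we prove $c_0\Pi\le P\le\Pi$ with an absolute constant $c_0>0$.

The lower bound in the first result uses a rapidly oscillating friction curve. The idea that fine oscillations produce hysteresis comes from the theory of wiggly energies [11]. The matching upper bound uses a Popov-type integral with a velocity-dependent weight. The orbits in the second result are smooth stick–slip cycles.

Section II sets up the problem, and Section III states the results. Section IV contains the proofs. Sections V and VI interpret and evaluate the boundary, and Section VII concludes.

*Notation.* Subscripts on $f$ and $g$ denote partial derivatives. In arguments by contradiction, the sequence index is suppressed, subsequences are taken freely, and $O(\cdot)$ and $o(\cdot)$ refer to the sequence.

## II. Problem Formulation

Consider the plant and controller
$$
\dot x_1=x_2,\qquad \dot x_2=f(x_1,x_2)+u,\qquad u=k_pe+k_i\xi+k_d\dot e,\qquad \dot\xi=e=y^*-x_1 .
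$$
Assume $k,q,L>0$ throughout. The uncertainty class is
$$
\mathcal S_{L_1,L_2}=\{f\in C^1(\mathbb R^2):\ f_{x_1}\le L_1,\ \ |f(x_1,x_2)-f(x_1,0)|\le L_2|x_2|\}.
$$
It contains the class of [1], where $|f_{x_2}|\le L_2$ is required. In the variables $x=\xi+f(y^*,0)/k$, $y=e$, $z=\dot e$, the closed loop is
$$
\dot x=y,\qquad \dot y=z,\qquad \dot z=-kx-py-k_dz-g(y,z), \tag{1}
$$
where $k_d=q+L$ and $g(y,z)=f(y^*-y,-z)-f(y^*,0)+L_1y$. The functions that arise are exactly the $g\in C^1(\mathbb R^2)$ with
$$
g(0,0)=0,\qquad g_y\ge0,\qquad |g(y,z)-g(y,0)|\le L|z|. \tag{2}
$$

A *friction plant* is one with $f=L_1x_1-h(x_2)$, where $h$ is odd and $C^\infty$ and $|h(s)|\le L|s|$. For such a plant, $g(y,z)=h(z)$. The same closed loop results from derivative gain $q$ and the dissipative friction curve $Ls+h(s)$, which lies in the sector $[0,2L]$.

Call (1) *regulated* if every solution exists for all $t\ge0$ and tends to the origin. Define
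$$
\begin{aligned}
P&=\inf\{p:\ \text{(1) is regulated for every } g \text{ satisfying (2)}\},\\
P_{\rm fr}&=\sup\{p:\ \text{(1) is not regulated for some friction plant}\}.
\end{aligned}
$$
An increase in $p$ can be absorbed into $g$. Hence the whole class is regulated when $p>P$, and is not when $p<P$.

The boundary of [1] is
$$
\Pi=\inf_{0<\mu<q}\Big[\frac k\mu+\frac\mu4\big(\sqrt{q+2L-\mu}-\sqrt{q-\mu}\big)^2\Big]. \tag{3}
$$
By (2), the last equation of (1) has the form $\dot z=-kx-\phi(y)y-\psi(y,z)z$ with $\phi\ge p$ and $q\le\psi\le q+2L$. The proof of [1, Theorem 1] uses only these bounds and gives global asymptotic stability for $p>\Pi$. Together with the linear plant $h(z)=-Lz$, this yields
$$
k/q\le P_{\rm fr}\le P\le\Pi. \tag{4}
$$

## III. Main Results

Set
$$
\omega=\sqrt{k/k_d},\qquad \lambda=\frac{L}{\omega+L},\qquad \Pi_0=\omega^2+\omega L,
$$
and define, for $0\le\lambda\le1$,
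$$
R(\lambda)=\frac{1-\lambda}{2}+\frac2\pi\int_0^1\sqrt{(1-\lambda)^2(1-s^2)+4\lambda^2s^2}\,ds. \tag{5}
$$
Then $R(0)=1$ and $R(1)=2/\pi$. For $a,b\ge0$, we have $\max\{a,\ 0.2a+0.95b\}\le\sqrt{a^2+b^2}\le a+b$. Applying this to the integrand gives
$$
\max\{1-\lambda,\ 3/5\}\le R(\lambda)\le1. \tag{6}
$$

The first theorem identifies the boundary for narrow sectors.

**Theorem 1.** For every $\varepsilon>0$ there is $\delta>0$ such that, for all $k,q,L>0$ with $L\le\delta q$,
$$
R(\lambda)-\varepsilon\ \le\ \frac{P_{\rm fr}}{\Pi}\ \le\ \frac P\Pi\ \le\ R(\lambda)+\varepsilon .
$$
In particular, for fixed $k,L$ and $q\to\infty$,
$$
P_{\rm fr}\sim P\sim\frac2\pi\,\Pi\sim\frac{2L}{\pi}\sqrt{\frac kq}.
$$

**Remark 1.** When $k/k_d^3$ is also small, the friction plants used for the lower bound have an open set of exponentially diverging solutions; see Lemma 3.

For wide sectors, even the leading constant in (3) cannot be lowered.

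**Theorem 2.** There is an absolute constant $C$ with the following property. If $pq>k$ and
$$
p^2\le k(q+2L)\big(1-Cq^{1/2}p^{-1/4}\big), \tag{7}
$$
then (1) has a nonconstant periodic solution for some friction plant. Consequently, for fixed $k,q$ and all sufficiently large $L$,
$$
\big(1-O(L^{-1/8})\big)\sqrt{2kL}\le P_{\rm fr}\le P\le\Pi\le\sqrt{2kL}.
$$

The next theorem places no restriction on the parameters.

**Theorem 3.** There is an absolute constant $c_0>0$ such that $c_0\Pi\le P_{\rm fr}\le P\le\Pi$ for all $k,q,L>0$.

**Remark 2.** The constants $\delta$ and $c_0$ come from compactness arguments and are not computed.

For comparison, a friction plant is a Lur'e system with sector $[0,2L]$ and transfer function $\mathcal G(s)=s^2/(s^3+qs^2+ps+k)$. The Popov criterion requires $pq>k$ and a real $\tau$ such that
$$
\frac1{2L}+\operatorname{Re}\big[(1+i\tau\nu)\mathcal G(i\nu)\big]\ge0\qquad\text{for all }\nu\ge0. \tag{8}
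$$

**Proposition 1.** If $pq>k$ and (8) holds, then
$$
p/\Pi_0\ge R_{\rm Pop}(\lambda):=\tfrac12\Big(1-\lambda+\sqrt{(1-\lambda)^2+4\lambda^2}\Big).
$$
Moreover, $1-\lambda<R(\lambda)<R_{\rm Pop}(\lambda)$ for $0<\lambda\le1$.

As $L/q\to0$, we have $\Pi/\Pi_0\to1$ by (9) below, and $(k/q)/\Pi_0=1-\lambda+o(1)$. Thus, in this limit and for $\lambda$ bounded away from zero, the exact boundary lies strictly between the Routh–Hurwitz and Popov boundaries.

## IV. Proofs of Main Results

### A. Proof of Theorem 1

*Scaling.* We first show that
$$
\Pi_0\le\Pi\le(1+L/q)\Pi_0. \tag{9}
$$
The upper bound follows from $\Pi\le k/q+L\sqrt{k/q}$ [1, Proposition 1]. For the lower bound, concavity gives $\sqrt{q+2L-\mu}+\sqrt{q-\mu}\le2\sqrt{k_d-\mu}$. The bracket in (3) is therefore at least
$$
\frac k\mu+\frac{\mu L^2}{4(k_d-\mu)}=\omega^2+\omega^2\frac{k_d-\mu}{\mu}+\frac{\mu L^2}{4(k_d-\mu)}\ge\omega^2+\omega L .
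$$

Put
$$
m=1-\lambda,\qquad \sigma=\frac{\omega+L}{k_d},\qquad \eta=\sigma m,\qquad \rho=\frac p{\Pi_0}.
$$
Use $\omega t$ as time, $(\omega x,y,z/\omega)$ as state, and $g(y,\omega z)/\Pi_0$ as nonlinearity. Keeping the old names, (1) becomes
$$
\dot x=y,\qquad\dot y=z,\qquad m\dot z=F-g(y,z),\qquad F:=-\frac{x+z}{\sigma}-\rho y, \tag{10}
$$
where $g$ satisfies (2) with $\lambda$ in place of $L$. With $v=-y$, differentiation gives
$$
\sigma\dot F=v-\dot z-\sigma\rho z,\qquad \eta\dot F=-F+g+mv-\eta\rho z. \tag{11}
$$
Define
$$
D(t)=\sqrt{m^2\cos^2t+4\lambda^2\sin^2t},\qquad F^*(t)=\tfrac12\big(m|\cos t|+D(t)\big).
$$
The substitution $s=\sin t$ shows that
$$
\int_0^{2\pi}|\cos t|\,F^*(t)\,dt=\pi R(\lambda). \tag{12}
$$
Along sequences, $\bar\lambda,\bar m,\bar\rho$ denote the limits of $\lambda,m,\rho$, and $D(t)$ and $F^*(t)$ are formed with these limits.

The upper bound rests on an elementary inequality.

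**Lemma 1.** Let $\alpha\ge0$, $|h|\le H$, and $\zeta\ge F-h$ be real numbers. Put $D=\sqrt{\alpha^2+4H^2}$ and $F^*=(\alpha+D)/2$. Then
$$
D(F-F^*)\le h\zeta+\max\{F,H\}(\zeta-\alpha).
$$

*Proof.* Let $\Psi=\max\{F,H\}$. Since $\Psi+h\ge0$, the right side is at least $E:=(\Psi+h)(F-h)-\alpha\Psi$. The convex function $Q(s)=s^2-\alpha s-H^2$ has $Q(F^*)=0$ and $Q'(F^*)=D$, so $Q(s)\ge D(s-F^*)$. If $F\ge H$, then $E\ge Q(F)$, as required. If $F<H$, then
$$
E=(H+h)(F-H)+(H^2-h^2)+Q(H)\ge D(F-H)+D(H-F^*),
$$
because $H+h\le2H\le D$. ∎

**Lemma 2.** For each $\varepsilon\in(0,1)$ there is $\sigma_0>0$ such that (10) is regulated for every admissible $g$ whenever $\sigma\le\sigma_0$, $0<\lambda<1$, and $R(\lambda)+\varepsilon\le\rho\le2$.

*Proof. Energy estimate.* Write
$$
\varphi(y)=\rho y+g(y,0),\qquad \Phi(y)=\int_0^y\varphi,\qquad w=g(y,z)-g(y,0).
$$
Then $\varphi$ is nondecreasing, $0\le\Phi\le y\varphi$, $|w|\le|z|$, and
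$$
\eta\dot z=-x-z-\sigma(\varphi+w). \tag{13}
$$
The functions $A=\frac12(x^2+y^2)+\eta yz$ and $B=xy+\frac\eta2z^2+\sigma\Phi$ satisfy
$$
\dot A=\sigma(mz^2-y\varphi-yw),\qquad \dot B=y^2-z^2-\sigma zw. \tag{14}
$$
Let $W=A+3\sigma B$. Since $|\eta yz|\le y^2/4+\sigma\eta z^2$, for $\sigma\le1/12$ we obtain
$$
W\ge\tfrac18(x^2+y^2)+\tfrac12\sigma\eta z^2,\qquad \dot W\le\sigma(4y^2-z^2-y\varphi). \tag{15}
$$
In particular, solutions are forward complete.

Choose an integer $N$ with $\pi\varepsilon N>31$, and let $M=2\pi(N+3)$. We claim that, for sufficiently small $\sigma$, every nonzero solution satisfies
$$
\int_0^Ty^2\,dt=2MW(0)\quad\Longrightarrow\quad\min_{[0,T]}W\le(1-\sigma)W(0). \tag{16}
$$

This claim implies the lemma. If $\int_0^\infty y^2=\infty$, repeated use of (16) gives times $t_j$ with $W(t_{j+1})\le(1-\sigma)W(t_j)$. By (15), $W\le(1+8\sigma M)W(t_j)$ on $[t_j,t_{j+1}]$. Uniqueness of solutions forces $t_j\to\infty$, so $W\to0$. If instead $\int_0^\infty y^2<\infty$, the solution is bounded by (15), and Barbalat's lemma gives $y\to0$. The only invariant subset of $\{y=0\}$ is the origin, so the solution again converges.

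Suppose that (16) fails along a sequence with $\sigma\to0$. Conditions (2) are invariant under dilation of the state, so we may take $W(0)=1/2$. Then $\int_0^Ty^2=M$ and $W>(1-\sigma)/2$ on $[0,T]$. By (15),
$$
W=\tfrac12+O(\sigma)\ \text{ on }[0,T],\qquad \int_0^T(z^2+y\varphi)\,dt=O(1). \tag{17}
$$
Thus $x^2+y^2\le5$ and $T\ge M/5$. At some time, therefore, $z^2+y\varphi=O(1)$, and hence $B=O(1)$. By (14) and (17), $B=O(1)$ throughout $[0,T]$. It follows that
$$
\eta z^2=O(1),\qquad x^2+y^2=1+o(1)\qquad\text{uniformly on }[0,T]. \tag{18}
$$

*Control of the stiffness.* Consider an interval on which $x\le-1/2$, and let $y_-=\min\{y,0\}$. By (13), almost everywhere on this interval,
$$
\frac d{dt}\Big(\tfrac12y_-^2+\eta y_-z\Big)\le-\tfrac12|y_-|+\sigma(z^2+|yz|).
$$
Hence $\int|y_-|\le1+o(1)$ there. Also $\int y\le\frac12+o(1)$, since $\dot x=y$. So $\int|y|\le\frac52+o(1)$, and eventually $\int y^2\le3$. The same bound holds on intervals where $x\ge1/2$. On an interval where $|x|\le1/2$, (18) gives $|y|\ge0.8$. There $x$ is monotone, and again $\int y^2\le3$.

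Since $M>21$, the solution must cross the strip $|x|\le1/2$ completely in both directions. Each crossing takes time at least $1/2$. Monotonicity of $\varphi$ and (17) now give $\varphi(\pm0.8)=O(1)$. Consequently,
$$
|\varphi(y)|\le O(1)+2y\varphi(y).
$$

*The limiting motion.* By (18), eventually $T\ge M-1$. On $I=[0,M-1]$, the preceding bound gives $\int_I|\varphi+w|=O(1)$. Integrating (13) yields
$$
y(t)=y(0)-\int_0^tx+o(1)\qquad\text{uniformly on }I.
$$
By Gronwall's inequality, after translating the time variable and $I$,
$$
(x,y)\to(-\sin t,-\cos t)\qquad\text{uniformly on }I.
$$
Monotonicity and (17) then show that $\varphi$ is uniformly bounded on each compact subinterval of $(-1,1)$.

On compact subsets of $\operatorname{int}I\setminus\pi\mathbb Z$, equation (13) reads $\eta\dot z+(1+O(\sigma))z=\sin t+o(1)$. Since $z=O(\eta^{-1/2})$, variation of constants gives $z\to\sin t$ uniformly on such sets. There we also have $g=O(1)$ and $F=O(1/\sigma)$. The same argument applied to the second equation of (11) improves the latter bound to $F=O(1)$.

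Let $J\subset\operatorname{int}I$ be an interval of length $2\pi$ with endpoints in $\pi/2+2\pi\mathbb Z$. At its endpoints $B\to0$, so (14) gives $\int_Jz^2\to\pi$. The increment of $W$ over $J$ therefore satisfies
$$
\frac{\Delta_JW}{\sigma}=\pi\bar m-\pi\bar\rho+\int_Jvg\,dt+o(1). \tag{19}
$$

*Estimate over one period.* Let $\chi$ be a smooth function of $\sin t$ with values in $[0,1]$ that vanishes near $\frac\pi2\mathbb Z$. On its support in $J$, put
$$
s=\operatorname{sgn}\cos t,\qquad h(z)=g(0,z),\qquad H(t)=\lambda|\sin t|+\sup_{J\cap\operatorname{supp}\chi}|z-\sin t|.
$$
Then $|h(z)|\le H$, and eventually $sv>0$. Since $g_y\ge0$, we have $sm\dot z\ge sF-sh(z)$. Apply Lemma 1 with $(sF,\,sh,\,sm\dot z,\,smv)$ in place of $(F,h,\zeta,\alpha)$. As $F=O(1)$, this gives, uniformly on the support,
$$
D(t)\big(sF-F^*(t)\big)\le mh(z)\dot z+ms\max\{sF,H\}(\dot z-v)+o(1). \tag{20}
$$
Multiply by $\theta=\chi|\cos t|/D(t)$ and integrate over $J$. The weight $\theta$ is smooth and nonnegative, and it depends only on $\sin t$. We show that both terms on the right contribute $o(1)$.

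For the first, let $\mathcal H(z)=\int_0^zh$. These functions are uniformly Lipschitz on bounded sets, so
$$
\int_J\theta h(z)\dot z=-\int_J\dot\theta\,\mathcal H(z)=-\int_J\dot\theta\,\mathcal H(\sin t)+o(1)=\int_J\theta\,h(\sin t)\cos t+o(1).
$$
The last integral is zero, because $J$ is a full period.

For the second, let $\Gamma(F,H)=\int_0^F\max\{r,H\}\,dr$, which is $C^1$ for $H>0$. By (11),
$$
s\max\{sF,H\}(\dot z-v)=-\sigma\frac d{dt}\Gamma(sF,H)+O(\sigma).
$$
Integration by parts shows that this term contributes $O(\sigma)$. Hence
$$
\int_J\chi vF\le\int_J\chi|\cos t|F^*+o(1).
$$

Next, $g=F-m\dot z$, and integration by parts gives $\int_J\chi v\dot z\to\int_J\chi\cos^2t$. Also $vg\le|yz|$ everywhere, so
$$
\int_J(1-\chi)vg\le(\sqrt\pi+o(1))\,\|1-\chi\|_{L^2(J)}.
$$
Pass to the limit along the sequence, and then let $\chi\to1$ in $L^2(J)$. By (12), $\limsup\int_Jvg\le\pi R(\bar\lambda)-\pi\bar m$. Substitution into (19) gives
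$$
\limsup\Delta_JW/\sigma\le\pi\big(R(\bar\lambda)-\bar\rho\big)\le-\pi\varepsilon .
$$

The interior of $I$ contains $N$ consecutive such intervals, the first of which starts within time $2\pi$ of the left endpoint of $I$. Before it starts, $W$ rises by at most $30\sigma$, by (15) and (18). At the end of the last one,
$$
W\le\tfrac12+\sigma\big(30-\pi\varepsilon N+o(1)\big)<\tfrac12(1-\sigma).
$$
This contradiction proves (16). ∎

**Lemma 3.** For each $\varepsilon>0$ there is $\sigma_0>0$ with the following property. If $\sigma\le\sigma_0$, $0<\lambda<1$, and $0\le\rho\le R(\lambda)-\varepsilon$, then for some friction plant, (10) has an open set of initial states from which $x^2+y^2$ grows exponentially and $y$ is unbounded.

*Proof. Construction.* Let $\Sigma:\mathbb R\to[-1,1]$ be smooth and $1$-periodic. In each period, let it equal $1$ on one interval of length $(1-\sigma)/2$ and $-1$ on another. Set
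$$
h(z)=\lambda z\,\Sigma\big(\sigma^{-2}\log|z|\big)\qquad(|z|\ge1). \tag{21}
$$
Extend $h$ to a smooth odd function with $|h(z)|\le\lambda|z|$ that vanishes near zero, and take $g=h(z)$.

Let $r=\sqrt{x^2+y^2}$. By (10),
$$
\dot x=y,\qquad \dot y=z=-x-\sigma(F+\rho y),\qquad r\dot r=\sigma(vF-\rho y^2). \tag{22}
$$
In the cone $|F|\le3r$, we have $|z+x|\le4\sigma r$ and $|\dot r|\le4\sigma r$. For small $\sigma$, also $|h(z)+mv-\eta\rho z|\le2r$ there. By (11), $\frac d{dt}|F|\le-r/\eta<3\dot r$ when $|F|=3r>0$. Thus the cone is forward invariant, and within it $(x,y)$ rotates with angular speed $1+O(\sigma)$.

It suffices to prove that, for small $\sigma$, every solution in the cone with $r(0)\ge1/\sigma$ satisfies
$$
r(2\pi)^2\ge(1+\varepsilon\sigma)r(0)^2. \tag{23}
$$
Suppose that (23) fails along a sequence with $\sigma\to0$. Divide the state by $r(0)$. Formula (21) then holds for $|z|\ge\sigma$, with a translate of $\Sigma$. After a time translation, (22) gives
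$$
(x,y,z)\to(-\sin t,-\cos t,\sin t),\qquad F=O(1),
$$
uniformly on the interval $J$ of length $2\pi$ under consideration. We shall show that
$$
\liminf\,\operatorname{sgn}(\cos t_1)F(t_1)\ge F^*(t_1)\qquad\text{for }t_1\in\operatorname{int}J\setminus\tfrac\pi2\mathbb Z. \tag{24}
$$
Fatou's lemma, (12), and (22) then give $\liminf\Delta_J(r^2)/(2\sigma)\ge\pi(R(\bar\lambda)-\bar\rho)\ge\pi\varepsilon$, contradicting the failure of (23).

*A speed limit.* By oddness, assume $v_1:=\cos t_1>0$. Put $H=\bar\lambda|\sin t_1|$, and fix $F_0<F^*(t_1)$. If $\bar m>0$, then $F^*(t_1)>H$, and we also require $F_0>H$.

We claim that there is $v_0\in[0,v_1)$ such that, for sufficiently small fixed $\tau>0$,
$$
z(t_1)-z(t_0)\le v_0(t_1-t_0)+O(\sigma^2) \tag{25}
$$
whenever $t_0\in[t_1-\tau,t_1]$ and $F\le F_0$ on $[t_0,t_1]$. On this time interval, $z$ stays close to $\sin t_1\ne0$. In that range, each period of $\Sigma$ occupies a $z$-interval of length $O(\sigma^2)$.

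If $\bar m=0$, then $F_0<F^*(t_1)=H$. Each of these $z$-intervals contains a point where $h(z)=\lambda|z|>F_0$. Since $m\dot z=F-h(z)$, such a point cannot be crossed upward. Thus (25) holds with $v_0=0$.

If $\bar m>0$, then $F_0-h$ is positive and bounded away from zero in this range. From $m\dot z\le F_0-h(z)$, we get
$$
m\int_{z(t_0)}^{z(t_1)}\frac{ds}{F_0-h(s)}\le t_1-t_0 .
$$
The mean of the integrand over each full period is
$$
\frac12\Big(\frac1{F_0-H}+\frac1{F_0+H}\Big)+O(\tau)+o(1)=\frac{F_0}{F_0^2-H^2}+O(\tau)+o(1).
$$
Now $F^*(t_1)$ is the positive root of $s^2-\bar mv_1s-H^2$, so $(F_0^2-H^2)/(\bar mF_0)<v_1$. Any $v_0$ strictly between these two numbers gives (25).

*The force bound.* Decrease $\tau$ so that eventually $v\ge v_0+c$ on $[t_1-\tau,t_1]$, with $c>0$ fixed. If $F(t_1)<F_0$, let $t_0$ be the smallest time in this interval for which $F\le F_0$ on $[t_0,t_1]$. Integrating the first equation of (11) and using (25) gives
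$$
\sigma\big(F(t_1)-F(t_0)\big)\ge\big(c-O(\sigma)\big)(t_1-t_0)-O(\sigma^2).
$$
Since $F$ is bounded, eventually $t_0>t_1-\tau$. Then $F(t_0)=F_0$, and so $F(t_1)\ge F_0-O(\sigma)$. Letting $F_0\uparrow F^*(t_1)$ proves (24). ∎

*Completion of the proof.* We may assume $\varepsilon<1$. Let $\sigma_0$ serve in Lemmas 2 and 3 with $\varepsilon/2$ in place of $\varepsilon$. If $\sigma\le\sigma_0$, the lemmas give
$$
R(\lambda)-\varepsilon/2\le P_{\rm fr}/\Pi_0\le P/\Pi_0\le R(\lambda)+\varepsilon/2. \tag{26}
$$
If $\sigma>\sigma_0$, then $\lambda=L/(\sigma k_d)\le\delta/\sigma_0$. By (4), (6), and (9), the three numbers $P_{\rm fr}/\Pi_0$, $P/\Pi_0$, and $R(\lambda)$ all lie in $[1-\lambda,1+\delta]$. So (26) holds in this case too when $\delta$ is small. Taking also $\delta\le\varepsilon/2$, we can use (9) to replace $\Pi_0$ by $\Pi$ at the cost of another $\varepsilon/2$.

Finally, for fixed $k,L$ and $q\to\infty$, we have $\lambda\to1$ and $\Pi_0\sim L\sqrt{k/q}$. ∎

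### B. Proof of Theorem 2

*Construction.* Use $\sqrt p\,t$ as time and $(\sqrt p\,x,\,y,\,z/\sqrt p)$ as state. Put
$$
\kappa=k/p^{3/2},\qquad a=q/\sqrt p,\qquad b=(q+2L)/\sqrt p .
$$
With $G=-\kappa x-y$ and $Y=-y$, a friction plant gives
$$
\dot G=\kappa Y-z,\qquad \dot Y=-z,\qquad \dot z=G-d(z). \tag{27}
$$
Here $d$ may be any smooth odd function with $az\le d(z)\le bz$ for $z\ge0$.

Set $\beta=C\sqrt a/4$ and $\gamma=\beta^2/8$. The hypotheses give
$$
\beta<\tfrac14,\qquad 1/b\le\kappa(1-4\beta),\qquad \kappa<a=128\gamma/C^2 .
$$
The constants in $O(\kappa)$ below are absolute. For large $C$, therefore, $a$ and all these error terms are as small a fraction of $\gamma$ as we wish. In particular,
$$
z_*:=(1+\kappa)/b\le\kappa(1-3\beta).
$$
Choose $d$ in the sector with
$$
d(z)=bz\ \text{ on }[0,1/b],\qquad d(z)=\gamma\ \text{ on }[z_*,2].
$$
This is possible because $az<\gamma<bz$ on $[z_*,2]$. Consider initial states in the rectangle
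$$
z=0,\qquad |G_0-(1-2\gamma)|\le\gamma,\qquad |Y_0-1|\le\beta .
$$

*Sticking.* As long as $z\le z_*$ and $Y\ge1-2\beta$, we have $z>0$ for $t>0$ and
$$
\beta\kappa\le\dot G\le2\kappa,\qquad 0\le-\dot Y\le\dot G/\beta .
$$
During this phase $G\le1+4\kappa$. Indeed, passing from $1+2\kappa$ to $1+4\kappa$ would take time at least $1$, during which $\dot z\ge\kappa$, whereas $z_*<\kappa$.

Thus $Y$ decreases by at most $(3\gamma+4\kappa)/\beta\le\beta/2$, and the phase ends in finite time with $z=z_*$. When $z$ first reaches $1/b$, we have $G-1=\dot z\ge0$. At the end of the phase, therefore,
$$
G=1+O(\kappa),\qquad Y=Y_0-\Delta,\qquad 0\le\Delta\le\beta/2 .
$$

*Slipping.* Reset time to zero. While $z_*\le z\le2$, system (27) is affine. On $[0,4]$, the solution of this affine system is within $O(\kappa)$, in the $C^1$ norm, of
$$
z=(1-\gamma)\sin t,\quad G=\gamma+(1-\gamma)\cos t,\quad Y=Y_0-\Delta-(1-\gamma)(1-\cos t).
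$$
Hence $z$ stays below $2$ and first returns to $z_*$ at time $\pi+O(\kappa)$. After that, $\dot z\le G\le-1/2$, and $z$ reaches zero transversally within a further time $O(\kappa)$.

*Closing the orbit.* Let $\mathcal T(G_0,Y_0)$ be the value of $-(G,Y)$ at this first return to $z=0$. By transversality $\mathcal T$ is continuous, and
$$
\mathcal T(G_0,Y_0)-(G_0,Y_0)=\big(1-2\gamma-G_0,\ \ 2(1-Y_0)-2\gamma+\Delta\big)+O(\kappa).
$$
Each component has opposite signs on the corresponding pair of sides of the rectangle. The Poincaré–Miranda theorem gives a fixed point of $\mathcal T$. Since (27) is odd, the arc from this point and its negative form a nonconstant periodic orbit.

*Asymptotics.* The square in (3) is at most $2L$, so $\Pi\le\inf_{0<\mu<q}(k/\mu+\mu L/2)$. Thus
$$
\Pi\le\sqrt{2kL}\ \text{ if }Lq^2\ge2k,\qquad \Pi\le2k/q\ \text{ otherwise}. \tag{28}
$$
Fix $k,q$, and take $p=\sqrt{2kL}\,(1-C'L^{-1/8})$ with $C'=C'(k,q)$ large. For all large $L$, this value satisfies $pq>k$ and (7), so $P_{\rm fr}\ge p$. Together with (4) and (28), this proves the theorem. ∎

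### C. Proof of Theorem 3

Take $\delta\le1$ from Theorem 1 with $\varepsilon=1/10$. By (6), $P_{\rm fr}\ge\Pi/2$ whenever $L\le\delta q$.

If $L>\delta q$, set $q'=(q+2L)/(1+2\delta)$ and $L'=\delta q'$. Then $[q',q'+2L']\subset[q,q+2L]$. Every friction closed loop for $(q',L')$ is therefore also one for $(q,L)$. The first case and (9) give
$$
P_{\rm fr}\ge\frac{L'}2\sqrt{\frac{k}{q'+L'}}\ge\frac\delta6\sqrt{k(q+2L)} .
$$
Combining this with $P_{\rm fr}\ge k/q$ and (28) proves the theorem with $c_0=\delta/6$. ∎

### D. Proof of Proposition 1

Letting $\nu\to\infty$ in (8) gives $\tau\ge-1/(2L)$. At $\nu=\omega$, we have $1/\mathcal G(i\omega)=-L-i\zeta$, where $\zeta=p/\omega-\omega>0$. Hence (8) implies
$$
L^2\le\zeta^2-2L\tau\omega\zeta\le\zeta(\zeta+\omega).
$$
Dividing by $(\omega+L)^2$ gives $\rho(\rho-m)\ge\lambda^2$, so $\rho\ge R_{\rm Pop}(\lambda)$.

By (12) and the Cauchy–Schwarz inequality,
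$$
R(\lambda)=\frac m2+\frac1{2\pi}\int_0^{2\pi}|\cos t|\,D(t)\,dt\le\frac m2+\frac12\sqrt{m^2+4\lambda^2}.
$$
For $\lambda>0$, $D$ is not proportional to $|\cos t|$, so the inequality is strict. Also $D>m|\cos t|$ almost everywhere, which gives $R(\lambda)>m$. ∎

## V. Interpretation

### A. Geometric interpretation

The following informal picture explains (5). The friction curve (21) alternates between the two endpoints of the damping interval. Under a driving force $F>H=\lambda|z|$, the velocity crosses these alternations at a rate set by the harmonic mean of $F-H$ and $F+H$:
$$
m\dot z\approx F-H^2/F .
$$
Sustaining the motion $z=\sin t$ therefore takes a force of magnitude $F^*(t)$, which exceeds the inertial force $m|\cos t|$. The excess changes sign with the acceleration, so a single-valued curve acts like a hysteresis loop. In the presence of integral action, this lag feeds the oscillation. Lemmas 1 and 2 show that, in the narrow-sector limit, no admissible plant needs more proportional gain than this one.

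### B. Relation to the necessary condition

By [4], the boundary under $|f_{x_2}|\le L_2$ is $k/q$. Replacing that bound by a sector bound adds no linear plants, yet it changes the order of the required gain. For large $q$, the order changes from $1/q$ to $1/\sqrt q$. For large $L$, a boundary independent of $L$ becomes $\sqrt{2kL}$.

By Theorem 3, an argument that uses only the damping interval and the stiffness bound can lower $\Pi$ by at most a constant factor. This remains true if the argument also exploits smoothness, time invariance, and linearity in position. The earlier boundary $k/q+L\sqrt{k/q}$ of [3] has no such optimality, since its ratio to $P$ is unbounded as $L\to\infty$.

## VI. Numerical Illustration

Table I evaluates the limiting formulas. Its entries are not simulation results.

**Table I.** Boundaries divided by $\Pi$ in the limit $L/q\to0$.

| $\lambda$ | Routh–Hurwitz, $1-\lambda$ | Exact, $R(\lambda)$ | Required by Popov, $R_{\rm Pop}(\lambda)$ |
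|---|---|---|---|
| $0$ | 1.000 | 1.000 | 1.000 |
| $1/3$ | 0.667 | 0.758 | 0.805 |
| $1/2$ | 0.500 | 0.689 | 0.809 |
| $4/5$ | 0.200 | 0.632 | 0.906 |
| $1$ | 0.000 | 0.637 | 1.000 |

For example, take $L=1$ and $k_i=k_d\to\infty$, so that $\lambda=1/2$. Then $k/q\to1$ and $\Pi\to2$, while
$$
P\to\frac12+\frac2\pi\int_0^1\sqrt{1+3s^2}\,ds\approx1.379 .
$$
For sufficiently large $k_d$, the choice $p=1.5$ regulates every plant in $\mathcal S_{L_1,1}$, although the Popov criterion requires $p\ge(1+\sqrt5)/2$. The choice $p=1.3$ stabilizes every derivative-bounded plant, but admits diverging solutions for a friction plant.

## VII. Conclusion

Under a sector bound in the velocity, the endpoint-balanced boundary of [1] is optimal up to an absolute constant for all parameters. It is asymptotically exact as $L\to\infty$ with $k,q$ fixed. As $L/q\to0$, it can be lowered by exactly the factor $R(\lambda)$. Smooth time-invariant friction supplies all of these lower bounds. The best constant in Theorem 3 and the exact value of $P$ at general finite parameters remain open.
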